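# What Anneal-and-Prune Search Computes: From Magnitude Pruning to Optimal Brain Surgeon

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search trains a mixture of operations and must eventually keep one per edge. A common approach lowers a softmax temperature and prunes each operation whose weight drops below a threshold. The existing selection guarantee assumes gradients that are independent through time, which fails once operations interact. In this paper we determine which architecture the search returns, and how long it takes. We treat quadratic losses with noise covariance proportional to the Hessian, and small perturbations of this model, for small steps and thresholds. With high probability, the search performs backward elimination with an explicit saliency that depends on the schedules through one number, the cooling rate. At rate zero it is iterative magnitude pruning. Above an explicit rate it is exactly Optimal Brain Surgeon, although no second derivative is ever computed. We deduce the critical schedule for termination with its sharp constant, and an unbounded advantage over one-shot pruning.

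## 1. Introduction

Differentiable search [1] replaces the choice of an operation by a weighted mixture and learns the weights by gradient descent. Turning the mixture into a single network can destroy much of its accuracy. To avoid this relaxation bias, Noy et al. proposed ASAP [2], which anneals the weights and prunes weak operations during the search. They hypothesized that gradual pruning is better than a single final cut, and sought schedules under which only inferior operations are removed.

Their analysis reduces the search to successive elimination [3], assuming that the gradients are independent through time. Yet a relaxation bias arises only when the loss is curved. In that case the gradient of an operation depends on the current weights of all the others, and the reduction does not apply. The exponential schedule used in their experiments has no guarantee at all.

In this paper we analyze the interacting search from initialization to its last pruning. The key observation is that the gap between an operation's score and the leading score moves in an explicit potential. The gradient noise cancels the Hessian from this potential, and cooling brings back its inverse. Operations leave in the order of their potential barriers. These barriers interpolate between the two classical pruning criteria, weight magnitude [4] and Optimal Brain Surgeon [5].

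The result is asymptotic. Its constants depend on the loss, and it requires the noise condition of Section 3.1. We verify that condition for minibatch gradients of smooth networks of any depth whose mixed operations are small residual branches.

## 2. Related Work

**Architecture search techniques.** SNAS [6] and ASAP [2] use a decreasing temperature. XNAS [7] uses exponentiated gradient with a wipeout rule and bounds the regret of the *mixture*. GAEA [8] proves convergence to stationary points of the relaxation, and Colombo and Gao [9] give convergence bounds for a two-temperature relaxation. To our knowledge, no earlier analysis identifies the discrete output when operations interact. Empirically, Zela et al. [10] relate the relaxation bias to the Hessian. Wang et al. [11] find that architecture weights can rank operations badly.

**Neural networks pruning strategies.** Iterative magnitude pruning (IMP) [4] deletes the smallest weight and refits. Optimal Brain Surgeon (OBS) [5] uses the inverse Hessian to delete the weight whose removal costs least after refitting. Both are normally programmed explicitly, whereas here they emerge from a first-order method. Rounding errors controlled by rank, as in Section 4.3, are familiar from the Shapley–Folkman lemma and from discrepancy-based quantization [12].

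**Annealing and gradient noise.** Our proof follows the exit-problem strategy of Freidlin and Wentzell [13], whose theory was applied to SGD in [14]. Our termination criterion parallels Hajek's [15]. It is known that Hessian-shaped noise can cancel the Hessian from the equilibrium of SGD [16], and that exponential schedules can act as weight decay [17]. Our limiting drift is discontinuous and our schedules vary in time, so we prove the needed estimates directly.

## 3. Method

We first define the search and the noise model. We then give the elimination rule that the search follows, and outline the proof.

### 3.1 The annealed search

There are $n$ edges, each with its own set of at most $N$ operations. Let $\mathcal O$ be the set of all operations. A *support* $S\subseteq\mathcal O$ contains at least one operation of every edge. An operation of $S$ is *undecided* if $S$ contains another operation of its edge.

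Let $P_S\subset\mathbb R^S$ be the set of nonnegative weights that sum to one on each edge. Let $E_S$ be the space of vectors that sum to zero on each edge. Architectures are the vertices of $P_{\mathcal O}$.

The loss $L$ is a quadratic whose Hessian $H$ is positive definite on $E_{\mathcal O}$. We write
$$\langle u,v\rangle=u^\top Hv,\qquad |u|^2=\langle u,u\rangle,\qquad p^S=\arg\min_{P_S}L,$$
and use a dot for the ordinary scalar product. Let $\Phi(\alpha;T)$ be the softmax of $\alpha/T$ over the surviving operations of each edge.

> **Algorithm 1: Anneal and prune**
>
> **Input:** deterministic temperatures $T_t$, thresholds $\theta_t$ and learning rates $\eta_t$.
>
> **Init:** $\alpha\leftarrow0$, $S\leftarrow\mathcal O$.
>
> **For** $t=0,1,\dots$, while some operation is undecided:
> 1. Draw a stochastic gradient $g_t$ of the loss at $p_t=\Phi(\alpha;T_t)$.
> 2. Update $\alpha\leftarrow\alpha-\eta_tg_t$.
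> 3. Remove from $S$ every $o$ with $\Phi_o(\alpha;T_{t+1})<\theta_{t+1}$.
>
> **Return** $S$.

This is the annealing and pruning rule of [2] with the exponentiated-gradient step of [7]. Section 4.4 treats the softmax-gradient step of [2] for edges with two operations, and also treats trainable network weights.

The basic noise model is $g_t\sim\mathcal N(\nabla L(p_t),\sigma^2H)$, as in least squares with fresh Gaussian label noise. We need it only approximately. Put $h=2/\sigma^2$, and let $\mathbb E_t$ denote expectation given the past. We assume that
$$\Big|\log\mathbb E_t\,e^{-h\lambda\cdot g_t}-h\big(|\lambda|^2-\lambda\cdot\nabla L(p_t)\big)\Big|\le\varepsilon h\qquad(\lambda\in E_S,\ |\lambda|\le1/\varepsilon).\tag{1}$$
The Gaussian model satisfies (1) for every $\varepsilon$. The slack allows non-Gaussian noise and a loss that is only nearly quadratic.

### 3.2 Annealing schedule and thresholding policy

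The schedules define a *margin*, a *cooling rate* and a *noise level*:
$$M_t=T_t\log\frac1{\theta_t},\qquad \rho_t=\frac{M_t-M_{t+1}}{\eta_t},\qquad \gamma_t=\frac{\eta_t}{hM_{t+1}}.$$

For an undecided $o\in S$, let $w_o=\max\{v_o^2:v\in E_S,\ |v|=1\}$. This is the diagonal entry of the inverse Hessian on $E_S$. With $p=p^S$, define the *saliency* at rate $\rho\ge0$ by
$$s_o=\max_{0\le r\le1}\Big(p_or-\frac{\rho w_o r^2}{2}\Big)=\begin{cases}p_o-\rho w_o/2,&\rho w_o\le p_o,\\[2pt] p_o^2/(2\rho w_o),&\rho w_o>p_o.\end{cases}\tag{2}$$

**Definition 1 ($\rho$-elimination).** Start from $S=\mathcal O$ and repeat until one architecture remains. If $p^S$ has zero coordinates, delete them. Otherwise delete the undecided operation of least saliency. Let $s^*$ be the largest saliency among deletions of the second kind, or $0$ if there are none.

We call $(L,\rho)$ *generic* if two conditions hold along this procedure. Each least saliency is attained once. Each deleted zero coordinate has a positive multiplier $\mu_o=\partial_oL(p^S)-\min_{o'}\partial_{o'}L(p^S)$, where $o'$ ranges over the survivors on its edge. Since $s_o$ is strictly increasing in $p_o$, this excludes only a null set of linear terms of $L$.

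Let $\tau\le\infty$ be the number of steps of the search, and define the clock
$$\Gamma_u(t)=h\sum_{k<t}e^{-u/\gamma_k}.$$

**Theorem 1.** *Fix a generic $(L,\rho)$ and numbers $h_0,\delta>0$. There exist $\varepsilon,c>0$ with the following property. Suppose that $h\le h_0$, that (1) holds, and that for all $t$,*
$$\theta_t\le\varepsilon,\qquad|\rho_t-\rho|\le\varepsilon,\qquad\gamma_t\le\gamma\le\varepsilon,\qquad\big|\gamma_{t+1}^{-1}-\gamma_t^{-1}\big|\le\varepsilon h.$$
*Then with probability at least $1-e^{-c/\gamma}$:*

*(a) Algorithm 1 prunes in the order of $\rho$-elimination, up to the order within each group of zero coordinates. If it stops, it returns the same architecture.*

*(b) $\Gamma_{s^*+\delta}(\tau)\le1$. In particular, the search stops if $\Gamma_{s^*+\delta}(\infty)>1$.*

*(c) If $\delta<s^*$, then either $\tau=\infty$ or $\Gamma_{s^*-\delta}(\tau)\ge1$.*

Thus $\rho$ decides which architecture is returned, and $\gamma_t$ decides when.

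At $\rho=0$ the saliency is the weight $p_o$, so the rule is IMP. For the other extreme, let $\Delta$ be the largest value of $|e_o-e_{o'}|$ over pairs of operations on a common edge. Then $w_o\ge\Delta^{-2}$, so for every $\rho\ge\Delta^2$ the rule minimizes $p_o^2/(2w_o)$. This is the OBS saliency, the least increase of $L$ on the hyperplane $\{p_o=0\}$. The nearest of these hyperplanes is first touched inside $P_S$. Hence the search deletes exactly the operation whose removal costs least after all other weights are refitted.

### 3.3 Theoretical Analysis

The proof has two main steps: (i) rescaling the search into a process with small noise, and (ii) locating the point where this process leaves a potential well.

For scores $a\in\mathbb R^S$, the *deficit* $d_o(a)$ is the largest score on the edge of $o$ minus $a_o$. Let $[a]\in E_S$ be the vector satisfying $\langle[a],v\rangle=a\cdot v$ for all $v\in E_S$.

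Consider a search with scores $a_t$, starting from $a_0=0$. Let $a_t^+$ be the updated scores before pruning, and put $x_t=[a_t]$ and $D_t=[a_t^+-a_t]/\gamma_t$. We call the search *$\varepsilon$-regular* if:

- **(C1)** $\sum_op_{t,o}\,d_o(a_t)\le\varepsilon$.
- **(C2)** An operation is pruned if $d_o(a_t^+)>1$, and kept if $d_o(a_t^+)\le1-\varepsilon$.
- **(C3)** For $|\lambda|\le1/\varepsilon$, the function $\psi_t(\lambda)=\log\mathbb E_te^{\langle\lambda,D_t\rangle}$ is within $\varepsilon h$ of $h\big(\langle\lambda,\rho x_t-[\nabla L(p_t)]\rangle+|\lambda|^2\big)$.
- **(C4)** $\gamma_t\le\gamma\le\varepsilon$ and $|\gamma_{t+1}^{-1}-\gamma_t^{-1}|\le\varepsilon h$.

**Claim 1.** *Under the assumptions of Theorem 1, the scores $a_t=\alpha_t/M_t$ are $\varepsilon'$-regular, where $\varepsilon'\to0$ as $\varepsilon\to0$.*

*Proof.* We have $\theta_t^{d_o}/N\le\Phi_o\le\theta_t^{d_o}$ and $d\,\theta^d\le1/\log(1/\theta)$. These give (C1) and (C2). Also $a_t^+-a_t=h\gamma_t(\rho_ta_t-g_t)$, and $x_t$ is bounded by (C2). So (1) gives (C3), and (C4) is assumed. ∎

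When $p^S$ is positive, $x_t$ behaves like a Langevin process at temperature $\gamma_t$ in the potential
$$\sum_op^S_o\,d_o-\frac\rho2|x|^2 .$$
If only $o$ falls behind, by an amount $r$, this is the expression maximized in (2). The potential is concave in the vector of deficits, so the cheapest exit lets a single operation fall behind. At that exit all other deficits are nearly zero. The search therefore restarts on the smaller support, and the argument repeats. The full proof, which uses only regularity, is in the supplementary material.

## 4. Consequences

Throughout this section the loss is generic at the cooling rate in question. Proofs appear in Section 6.2.

### 4.1 Exponential cooling

Take $T_t=T_0\beta^t$ and a fixed threshold $\theta$, as in the experiments of [2]. Assume (1) and $\theta\le\varepsilon$, with $\varepsilon$ from Theorem 1.

**Corollary 1.** *With a constant learning rate $\eta$,*
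$$\lim_{\eta\to0}\ \liminf_{\beta\uparrow1}\ \mathbb P\{\text{the search returns the IMP architecture}\}=1 .$$

**Corollary 2.** *Fix $\rho>0$, let $\eta_t=(1-\beta)M_t/\rho$, and put $\gamma=(1-\beta)/(h\beta\rho)$. For $\beta$ close to $1$, with probability at least $1-e^{-c/\gamma}$, the search performs $\rho$-elimination within $e^{(s^*+\delta)/\gamma}/h$ steps. For $\rho\ge\Delta^2$ it performs OBS.*

So decaying the learning rate together with the temperature changes the selection criterion. In Corollary 2, the search time is polynomial in the inverse of the failure bound.

### 4.2 The critical schedule

**Corollary 3.** *Assume Gaussian noise, a constant $\eta$, and that $p^{\mathcal O}$ is not a vertex. Suppose $\theta_t\to0$, $M_t\to\infty$ and $M_{t+1}-M_t\to0$. Start the schedule at index $t_0$, and let $s^*$ be its value at $\rho=0$. As $t_0\to\infty$,*
$$\mathbb P\{\tau<\infty\}\to\begin{cases}1,&\limsup M_t/\log t<\eta\sigma^2/(2s^*),\\0,&\liminf M_t/\log t>\eta\sigma^2/(2s^*).\end{cases}$$

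The theoretical schedule of [2], with $\nu_t=1/N$, has $M_t\asymp\sqrt{t\log t}$. Its margin is therefore supercritical whenever there is a relaxation bias.

A search that does stop can still miss the best operation. Take one edge with three operations, $0<\mu<1$, and
$$L(p)=\tfrac12(2p_3-p_2)^2+\tfrac\mu2(p_1-b)^2,\qquad 0<b<1.$$
Operation 1 has loss at most $\mu/2$, and the others have loss at least $1/2$. Here
$$p^{\mathcal O}=\Big(b,\tfrac{2(1-b)}3,\tfrac{1-b}3\Big),\qquad w=\Big(\tfrac1\mu,\tfrac{4+\mu}{9\mu},\tfrac{1+\mu}{9\mu}\Big).$$
For $b=1/5$, operation 1 has the smallest weight and the largest $w_o$. It is pruned first at *every* cooling rate, with probability tending to one as $\gamma\to0$. These schedules therefore admit no PAC guarantee for the loss of the selected operation.

For $b=1/3$, IMP returns operation 1 and OBS returns operation 2. So the output does depend on $\rho$, and the locally cheapest deletion need not give the better final architecture.

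### 4.3 Other Pruning Methods

The hypothesis that gradual pruning helps does hold when the Hessian has low effective rank. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$ on $E_{\mathcal O}$, followed by zeros.

**Proposition 1.** *For every $\rho$ and every integer $r\ge0$, the output $\hat p$ of $\rho$-elimination satisfies*
$$L(\hat p)-\min_{P_{\mathcal O}}L\le\tfrac12r\Delta^2+n\,(\dim E_{\mathcal O})\,\lambda_{r+1}.$$

For example, take $n$ edges with weights $(p_e,1-p_e)$, generic $b_e\in(\frac14,\frac13)$, and
$$L=\tfrac12\Big(\sum_e(p_e-b_e)\Big)^2+\tfrac1{2n^2}\sum_e(p_e-b_e)^2 .$$
Here $\Delta^2=1+n^{-2}$ and $\lambda_2\le1/(2n^2)$, which gives the last row below.

| Method | Loss of the selected architecture |
|---|---|
| Keep the largest relaxed weight on each edge | at least $n^2/32$ |
| Sample each edge from the relaxed weights | at least $3n/32$ in expectation |
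| Anneal and prune, at any rate $\rho$ | at most $3/2$ |

### 4.4 Transfer to other settings

**Deep networks.** Consider a classifier with fixed network weights and finitely many labels, in which the output of operation $o$ is multiplied by $z_o$. Let $\pi_z(y\mid x)$ be its prediction. Assume that $-\log\pi_z$ has three uniformly bounded derivatives near $z=0$, and that its Fisher matrix $H$ at $0$ is positive definite on $E_{\mathcal O}$.

Use branches of scale $\varsigma$, so that $z=\varsigma p$. Assume the labels have law $\pi_0(1+\varsigma f)+O(\varsigma^2)$ for a fixed bounded $f(x,y)$. This says that the backbone is calibrated up to the scale of the branches.

**Claim 2.** *There is a quadratic $L$ with Hessian $H$ for which the following holds. For every $\varepsilon$ and all small $\varsigma$, cross-entropy gradients on fresh batches of any size $B\le\varsigma^{-2}$, divided by $\varsigma^2$, satisfy (1) with $h=2B\varsigma^2$.*

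**The softmax-gradient step.** Equation (4) of [2] replaces $g_o$ by $p_o(g_o-\sum_{o'}p_{o'}g_{o'})$, where the sum is over the edge of $o$. For a fixed $\theta$, put $\chi(z)=2z+2\sinh z$, $z_\theta=\log\frac{1-\theta}\theta$ and $X=\chi(z_\theta)$.

**Claim 3.** *Suppose each edge has two operations, $\|g_t\|_\infty\le G$, and $\eta_t/T_{t+1}\le\varepsilon/(1+G)^2$. Then Theorem 1 holds for this step, with*
$$\gamma_t=\frac{2\eta_t}{hXT_{t+1}},\qquad\rho_t=\frac{Xz_\theta(T_t-T_{t+1})}{2\eta_t}.$$

**Trainable network weights.** Let $\mathcal L(p,\omega)$ be a strictly convex quadratic with Hessian $\mathbf H$. Let the joint gradient $(g_t,g'_t)$ have fresh noise $\mathcal N(0,\sigma^2\mathbf H)$. During the search, update $\omega\leftarrow\omega-\eta'g_t'$ with a fixed $0<\eta'<2/\|\mathbf H_{\omega\omega}\|$.

**Claim 4.** *Corollary 2 holds with $L(p)=\min_\omega\mathcal L(p,\omega)$.*

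Under fast cooling, the search then deletes the operation that is cheapest to remove after retraining the network weights as well.

## 5. Conclusion

We showed that annealing with threshold pruning performs backward elimination, and that the cooling rate moves its criterion from weight magnitude to Optimal Brain Surgeon. This gives the critical schedule, confirms a large advantage over one-shot pruning, and shows that the best architecture can be missed however cautious the search is.

Three cases remain open: strongly nonquadratic losses, the softmax-gradient step with more than two operations per edge, and noise far from the Hessian. The last case can occur in trained networks [18].

## References

[1] H. Liu, K. Simonyan, Y. Yang. DARTS: Differentiable architecture search. ICLR 2019.

[2] A. Noy et al. ASAP: Architecture search, anneal and prune. arXiv:1904.04123.

[3] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 2006.

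[4] S. Han, J. Pool, J. Tran, W. Dally. Learning both weights and connections for efficient neural networks. NeurIPS 2015.

[5] B. Hassibi, D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. NeurIPS 1992.

[6] S. Xie, H. Zheng, C. Liu, L. Lin. SNAS: Stochastic neural architecture search. ICLR 2019.

[7] N. Nayman et al. XNAS: Neural architecture search with expert advice. NeurIPS 2019.

[8] L. Li, M. Khodak, M.-F. Balcan, A. Talwalkar. Geometry-aware gradient algorithms for neural architecture search. ICLR 2021.

[9] N. Colombo, Y. Gao. Differentiable architecture pruning for transfer learning. arXiv:2107.03375.

[10] A. Zela et al. Understanding and robustifying differentiable architecture search. ICLR 2020.

[11] R. Wang et al. Rethinking architecture selection in differentiable NAS. ICLR 2021.

[12] J. Chee et al. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417.

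[13] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems.* Springer.

[14] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? ICML 2024.

[15] B. Hajek. Cooling schedules for optimal annealing. Math. Oper. Res. 1988.

[16] S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623.

[17] Z. Li, S. Arora. An exponential learning rate schedule for deep learning. ICLR 2020.

[18] Y. Zhang, N. Yang, Y. Tu. On the superlinear relationship between SGD noise covariance and loss landscape curvature. arXiv:2602.05600.

[19] H. Brézis. *Opérateurs maximaux monotones.* North-Holland, 1973.

## 6. Supplementary Material

### 6.1 Proof of Theorem 1

We prove (a)–(c) for every $\varepsilon$-regular search, choosing $\varepsilon$ last. Constants $c,C$ may depend on $L,\rho,h_0$ and on parameters already fixed. They do not depend on $h$, $\varepsilon$ or the schedule.

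Fix a support $S$ and put $n_o=[e_o]$, so that $\langle n_o,v\rangle=v_o$ and $|n_o|^2=w_o$. The deficits are Lipschitz, positively homogeneous functions of $x=[a]$, and
$$x=-\sum_od_o(x)\,n_o .$$
Pruning projects $x$ orthogonally onto the smaller space. Leaders are kept, so the surviving deficits do not change. When analyzing $S$, we read $x_t$ at a pruning time before this projection.

#### Tracking a path

A *controlled path* is a Lipschitz curve in $E_S$ that satisfies, almost everywhere,
$$\dot{\bar x}=\rho\bar x-[\nabla L(\bar p)]+2\lambda,\qquad\bar p\in\arg\max_{p\in P_S}\langle\bar x,p-p^S\rangle ,$$
with $\bar p$ and $\lambda$ measurable. Its *cost* is $J=\int|\lambda|^2$.

**Lemma 1.** *For all $B\ge1$ and $\zeta>0$ there is $\zeta'>0$ such that the following holds for small $\varepsilon$. Let the duration of a controlled path, $|\bar x|$ and $|\lambda|$ be at most $B$, and let $|x_t-\bar x(0)|\le\zeta'$. Let $\mathcal E$ be the event that $|x_{t+k}-\bar x(kh\gamma_t)|\le\zeta$ throughout that duration, up to and including the next pruning. Then*
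$$\mathbb P_t(\mathcal E)\ge e^{-(J+\zeta)/\gamma_t}.$$
*If $\lambda\equiv0$, then $\mathbb P_t(\mathcal E)\ge1-e^{-\zeta'/\gamma_t}$.*

*Proof.* Shift time so that $t=0$. Stop all sums at the last grid point of the path or at the next pruning. There are at most $B/(h\gamma_0)$ steps, and $|\gamma_0/\gamma_k-1|\le\varepsilon B$ by (C4).

Let $\lambda_k$ be the average of $\lambda$ over $[kh\gamma_0,(k+1)h\gamma_0]$. Define a measure $\tilde{\mathbb P}$ with density $e^R$, where
$$R=\sum_k\big(\langle\lambda_k,D_k\rangle-\psi_k(\lambda_k)\big).$$
Put $f_k=\rho x_k-[\nabla L(p_k)]+2\lambda_k$ and $N_k=\sum_{j<k}\gamma_j(D_j-hf_j)$. By (C3),
$$\log\tilde{\mathbb E}_ke^{\langle v,D_k-hf_k\rangle}\le h(|v|^2+2\varepsilon)\qquad(|v|\le1).$$
For a unit vector $v$ and $0<b\le\frac12$, the process $\exp\big(b\langle v,N_k\rangle/\gamma_0-kh(4b^2+2\varepsilon)\big)$ is therefore a supermartingale.

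Fix $\xi\in(0,1)$, take $b=\xi/(8B)$, and apply the maximal inequality with $\pm v$ in an orthonormal basis. For small $\varepsilon$ we get $\max_k|N_k|\le C\xi$, except with $\tilde{\mathbb P}$-probability at most $Ce^{-\xi^2/(32B\gamma_0)}$.

On this event, let $Y(0)=x_0$ and $\dot Y=\rho x_k-[\nabla L(p_k)]+2\lambda$ on the $k$-th interval. For $\varepsilon\le\xi$ we have $|Y-x_k|\le C\xi$ on that interval, and likewise at the final grid point. Next, $[\nabla L(p_k)]-[\nabla L(\bar p)]=p_k-\bar p$. By (C1) and the choice of $\bar p$,
$$\langle x_k-\bar x,\,p_k-\bar p\rangle\ge-\varepsilon .$$
So the derivative of $|Y-\bar x|^2$ is at most $2\rho|Y-\bar x|^2+C\xi$. Gronwall's inequality gives $\mathcal E$ when $\xi$ and $\zeta'$ are small. If $\lambda\equiv0$, then $\tilde{\mathbb P}=\mathbb P$ and the last assertion follows.

In general, $h\sum|\lambda_k|^2\le J/\gamma_0$, so (C3) gives
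$$\tilde{\mathbb E}e^{bR}\le\exp\big((b(1+b)J+3\varepsilon B)/\gamma_0\big)\qquad(0<b\le1).$$
Choose $b$ and then $\varepsilon$ small. By Markov's inequality, $\mathcal E\cap\{R\le(J+\zeta/2)/\gamma_0\}$ has $\tilde{\mathbb P}$-probability at least $\frac12$. Hence $\mathbb P(\mathcal E)\ge\frac12e^{-(J+\zeta/2)/\gamma_0}$, which suffices. ∎

#### Supports with zero weights

Let $\mu$ be the multiplier vector of $p^S$. It vanishes on the positive weights, and by genericity only there. We say that the search *enters $S$ with error $\zeta$* if, on arrival, $|x_t+\varphi[\mu]|\le\zeta$ for some $\varphi\ge0$.

Suppose $\mu\ne0$. Then $\bar x=-\varphi[\mu]$ with $\dot\varphi=\rho\varphi+1$ is a controlled path, with $\bar p=p^S$ and $\lambda=0$. Its deficits are $\varphi\mu_o$, and the largest reaches $2$ within time $2/\max_o\mu_o$. The initial $\varphi$ is bounded because $x_t$ is.

Apply Lemma 1 with a small target $\zeta$ and a sufficiently small entry error. With probability at least $1-e^{-c/\gamma}$, a pruning occurs within $C/(h\gamma_t)$ steps and removes only zero-weight operations. The minimizer and the remaining multipliers do not change, so the next support is entered with error $\zeta$. This stage adds at most $(C/\gamma_t)e^{-\delta/(2\gamma_t)}$ to $\Gamma_{s^*+\delta}$.

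#### The potential

Now suppose $p^*=p^S$ is positive and is not a vertex. Sums run over undecided operations. Let $i$ have the least saliency $s=s_i\in(0,1)$. Let $r_o=\min\{1,p_o^*/(\rho w_o)\}$ be the maximizer in (2). Put $K=P_S-p^*$ and
$$V(x)=\max_{u\in K}\langle u,x\rangle=\sum_op_o^*d_o,\qquad\Lambda(x)=\sum_o\frac{d_o}{r_o},\qquad m(x)=\sum_{o\ne i}d_o .$$
Here $[\nabla L(p)]=p-p^*$.

We flatten the potential beyond the barrier of $i$. Let $q(x)$ be the projection of $\rho x$ onto the half-space $\mathcal H=\{q\in E_S:p_i^*+q_i\ge0\}$, which contains $K$. Thus $q=\rho x+\nu n_i$ with $\nu\ge0$. Define
$$Q(x)=\max_{q\in\mathcal H}\Big(\langle q,x\rangle-\frac{|q|^2}{2\rho}\Big),\qquad U=V-Q,\qquad G=V-\langle q,x\rangle=\sum_o(p^*+q)_o\,d_o .$$
If $\rho=0$, set $q$, $\nu$, $Q$ and $|q|^2/(2\rho)$ to zero. The function $Q$ is convex and nonnegative, with gradient $q(x)$. Also $U=G+|q|^2/(2\rho)$ and $U(-n_i)=s$.

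Cauchy–Schwarz gives $|x|^2\le\Lambda\sum_od_or_ow_o$. Since $\rho r_ow_o\le p_o^*$ and $|q|\le\rho|x|$, whenever $\Lambda\le1$ we have
$$U\ge V-\frac\rho2|x|^2\ge\sum_o\frac{d_o}{r_o}s_o,\qquad G\ge V-\rho|x|^2\ge(1-\Lambda)V.\tag{3}$$

On the segment $\{-rn_i:0\le r\le1\}$ we have $q=-\rho\min(r,r_i)\,n_i$. There $(p^*+q)_o>0$ for every $o\ne i$. Otherwise $p_o^*\le\rho r_i\sqrt{w_iw_o}$, and
$$s_o\le\frac{(p_o^*)^2}{2\rho w_o}\le\frac{\rho w_ir_i^2}2\le s,$$
contrary to genericity. By continuity, there are $m_0,c_0>0$ such that
$$G\ge c_0m\quad\text{whenever }m\le m_0\text{ and }\max_od_o\le1.\tag{4}$$

Let $W$ be the compact set where $\max_od_o\le1$ and either $\Lambda\le1$ or $m\le m_0$. On $W$ we have $G\ge0$ and, for some $c_1>0$,
$$U\ge s\min(1,\Lambda)+c_1m.\tag{5}$$
For $\Lambda\le1$ this follows from (3), since $s_o>s$ for $o\ne i$. For $\Lambda>1$, the derivative of $r\mapsto U(rx)$ is $G(rx)/r\ge0$ by (4). So $U(x)\ge U(x/\Lambda)$, and (5) follows because $\Lambda$ is bounded.

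For a small $\kappa>0$, put
$$\mathcal A=\{x\in W:U\le s+\kappa\},\qquad\mathcal C=\{0\}\cup\{-rn_i:r\le1,\ \rho w_ir\ge p_i^*\}.$$

**Lemma 2.** *On $\mathcal A$:*

*(i) either $\Lambda\le1-\kappa$ or $m\le2\kappa/c_1$;*

*(ii) $\nu\le Cd_i$;*

*(iii) $G>0$ outside $\mathcal C$, and $U=s$ on $\mathcal C\setminus\{0\}$.*

*Proof.* Part (i) follows from (5).

If $\nu>0$, then $q_i=-p_i^*$, so $|q|^2/(2\rho)\ge(p_i^*)^2/(2\rho w_i)\ge s$. Hence $G\le\kappa$ and $V\ge U\ge s$. Now (3) gives $\Lambda\ge1-\kappa/s$, and (5) gives $m\le2\kappa/c_1$. Thus $d_i\ge r_i/2$ for small $\kappa$. Since $\nu$ is bounded, (ii) follows.

If $G=0$ and $x\ne0$, then (i), (3) and (4) force $m=0$. So $x=-rn_i$ and $G=r(p_i^*-\rho w_i\min(r,r_i))$. This vanishes only on $\mathcal C$, where $U=|q|^2/(2\rho)=s$. ∎

#### Escaping over the lowest barrier

**Lemma 3.** *There are an open neighborhood $\mathcal N$ of $\mathcal C$ and a constant $B$ such that the following holds for small $\varepsilon$. If $x_t\in\mathcal N$, then a pruning occurs within $B/(h\gamma_t)$ steps with conditional probability at least*
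$$\exp\big(-(s-U(x_t)+\kappa/4)/\gamma_t\big).$$

*Proof.* Fix $r_-<r_i<r_+$ close together. We construct a controlled path from $0$ in three pieces.

First solve $\dot z\in\rho z-\partial V(z)$ with $z(0)=-r_-n_i$. A subgradient flow with a Lipschitz perturbation has a global solution [19, Ch. III]. Along it, $U_0=V-\frac\rho2|\cdot|^2$ has derivative $-|\dot z|^2$ almost everywhere. Since $U_0(z(0))<s$, (3) keeps $\Lambda(z)\le U_0(z(0))/s<1$.

The derivative of $|z|^2/2$ is then $\rho|z|^2-V(z)\le-c|z|$, so $z$ reaches $0$ in finite time. Its reversal is a controlled path with $\lambda=\dot{\bar x}$ and cost $U_0(z(0))<s$.

Second, move along $-rn_i$ from $r_-$ to $r_+$ with $\dot r=1$, using any $\bar p$ with $\bar p_i=0$. This costs $O(r_+-r_-)$.

Third, if $r_i<1$, take $\lambda=0$ and $\bar p=p^*-\rho r_in_i$. The argument before (4) shows that $\bar p\in P_S$, and $\bar p_i=0$. The path continues along the ray with $\dot r=\rho(r-r_i)$, and reaches $r=2$ in finite time.

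The whole path ends with $d_i>1$ and passes through every $x\in\mathcal C$. When $r_+-r_-$ is small, its remaining cost from $x$ is at most $s-U(x)+\kappa/16$. Apply Lemma 1 with $\zeta\le\kappa/16$ so small that tracking forces a pruning. Continuity of $U$ completes the proof. ∎

Shrink $\mathcal N$ so that each of its points has $U\le\kappa$ or $U\ge s-\kappa$.

#### An exponential drift inequality

Let $V_\ell(x)=\max_{k\in K}\big(\langle k,x\rangle-\ell|k|^2/2\big)$ be the Moreau envelope of $V$. Its gradient $k(x)$ is the projection of $x/\ell$ onto $K$, and is $1/\ell$-Lipschitz. Also $0\le V-V_\ell\le C\ell$.

Put $y=k-q$, so that $\langle y,x\rangle\ge G(x)-C\ell$. By Lemma 2(iii) and compactness, $|y|\ge c$ on $\mathcal A\setminus\mathcal N$ for small $\ell$. Choose such an $\ell$ with $\ell\rho\le1$, and $b<1$ close to $1$, so that
$$\tilde U=b(V_\ell-Q)\quad\text{satisfies}\quad|\tilde U-U|\le\kappa/8\ \text{ where }\max_od_o\le2.$$
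Fix $\xi\le\ell$ much smaller than $\kappa$. Call a step *long* if $|x_{t+1}-x_t|>\xi$.

**Lemma 4.** *Let $l\in[0,2]$ and $Z_t=\exp\big((\tilde U(x_t)-l)/\gamma_t\big)$. There is $c_2\in(0,1)$ such that, for small $\varepsilon$ and $x_t\in\mathcal A$,*
$$\mathbb E_t[Z_{t+1};\text{not long}]\le Z_t\big(1-c_2h+2h\mathbf 1_{\mathcal N}(x_t)\big),\qquad\mathbb P_t(\text{long})\le Che^{-3/\gamma_t}.$$

*Proof.* Write $D=D_t$. For each fixed $A$ there is $A'$ such that $|D|^2e^{A|D|}\le C\sum_j(\cosh(A'D^j)-1)$, where $D^j$ are orthonormal coordinates. By (C3),
$$\mathbb E_t|D|^2e^{A|D|}\le C_Ah.\tag{6}$$
Taking $A=3/\xi$ bounds the probability of a long step.

Let $x=x_t$ and $u=p_t-p^*\in K$. Using $q=\rho x+\nu n_i$, we have
$$\langle y,u-\rho x\rangle-|y|^2=\Big\langle k-\frac x\ell,u-k\Big\rangle+\Big(\frac1\ell-\rho\Big)\langle x,u-k\rangle+2\nu(k_i-q_i)-\nu(u_i-q_i).$$
The first term is nonnegative because $k$ is a projection. The second is at least $-\varepsilon/\ell$ by (C1). If $\nu>0$, then $q_i=-p_i^*$, so the third is nonnegative. The fourth then equals $-\nu p_{t,i}$, which is at least $-C\varepsilon$ by Lemma 2(ii) and (C1). Thus (C3) gives
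$$\psi_t(by)\le h\big(-b(1-b)|y|^2+C\varepsilon\big).$$

Since $Q$ is convex,
$$\tilde U(x+\gamma_tD)\le\tilde U(x)+\gamma_t\langle by,D\rangle+\gamma_t^2|D|^2/(2\ell).$$
On a step that is not long, $e^{\gamma_t|D|^2/(2\ell)}\le1+(\gamma_t/\ell)|D|^2e^{|D|}$. Replacing $\gamma_{t+1}$ by $\gamma_t$ in $Z_{t+1}$ costs a factor $e^{C\varepsilon h}$. By (6), the expectation is therefore at most
$$Z_t\,e^{C\varepsilon h}\big(e^{\psi_t(by)}+C\varepsilon h\big).$$
This is at most $Z_t(1+h)$ on $\mathcal A$, and at most $Z_t(1-c_2h)$ on $\mathcal A\setminus\mathcal N$. ∎

#### One elimination step

Suppose $S$ is entered at time $t_0$, with error so small that $x_{t_0}\in\mathcal A$ and $U(x_{t_0})\le\kappa/4$. Condition on the past. Let $\tau_1$ be the first later time at which a long step has occurred, $U>s+\kappa$, or an operation is pruned.

By Lemma 2(i), a step from $\mathcal A$ that is not long ends at a point with
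$$\Lambda\le1-\kappa/2\qquad\text{or}\qquad m\le3\kappa/c_1\le m_0.\tag{7}$$
So $x_t\in\mathcal A$ for $t_0\le t<\tau_1$, by induction.

Take $l=s+\kappa/2$. Summing Lemma 4 and using Fatou's lemma gives
$$\mathbb E[Z_{\tau_1};\tau_1<\infty,\text{no long step}]+c_2h\,\mathbb E\sum_{t_0\le t<\tau_1}Z_t\le Z_{t_0}+2h\,\mathbb E\sum_{t_0\le t<\tau_1}Z_t\mathbf 1_{\mathcal N}(x_t).\tag{8}$$
Here $Z_{t_0}\le e^{-s/\gamma}$. When $t<\tau_1$ and $x_t\in\mathcal N$, Lemma 3 gives
$$Z_t\le e^{-\kappa/(8\gamma_t)}\,\mathbb P_t\{\tau_1\le t+B/(h\gamma_t)\}.$$
So the last term of (8) is at most
$$2h\,\mathbb E\sum_te^{-\kappa/(8\gamma_t)}\,\mathbf 1\{t<\tau_1\le t+B/(h\gamma_t)\}.$$
By (C4), every index counted here has $\gamma_t/\gamma_{\tau_1}\in[\frac12,2]$, and there are at most $2B/(h\gamma_{\tau_1})$ of them. The right side of (8) is therefore at most $e^{-c/\gamma}$.

Before $\tau_1$ we have $U\ge0$, so $Z_t\ge e^{-(s+\kappa)/\gamma_t}$. Hence
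$$\mathbb E\sum_{t_0\le t<\tau_1}he^{-(s+\kappa)/\gamma_t}\le Ce^{-c/\gamma}.\tag{9}$$
By (9) and Lemma 4, stopping with a long step has probability at most $Ce^{-c/\gamma}$. Stopping without one at a point with $U>s+\kappa$ makes $Z_{\tau_1}\ge1$, so (8) gives the same bound.

Outside these events, either $\tau_1=\infty$ or a pruning occurs at a point satisfying (7). The first alternative of (7) prunes nothing, since $d_o\le\Lambda\le1-\varepsilon$. So $m\le3\kappa/c_1$. Only $i$ is pruned, and the next support is entered with error $C\kappa$.

#### Completing the proof

Only finitely many supports can occur. Choose their parameters in order of increasing support size, so that each exit error is an admissible entry error for the smaller supports. Take every $\kappa$ much smaller than $\delta$, and then choose $\varepsilon$. The initial entry error is zero, so a union bound over the stages gives (a).

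By (9), Markov's inequality and the bound for zero weights, each stage adds at most $1/|\mathcal O|$ to $\Gamma_{s^*+\delta}$, except with probability $Ce^{-c/\gamma}$. This gives (b).

For (c), consider a stage with $s=s^*>\delta$. Let $\tau_2$ be its first time with $U>s-\delta/8$. One step before $i$ is pruned as above, $x_t$ is within $C\kappa$ of $-n_i$, where $U=s$. So that pruning requires $\tau_2<\tau_1$.

Use Lemma 4 with $l=s-\delta/4$. If $\tau_2<\tau_1$, then $Z_{\tau_2}\ge1$. At time $t_0$, and at visits to $\mathcal N$ before $\tau_2$, we have $U\le\kappa$ and hence $Z_t\le e^{-(s-\delta/2)/\gamma_t}$. Let $t_1=\sup\{t:\Gamma_{s-\delta}(t)<1\}$. Summing as in (8), up to $\min(\tau_1,\tau_2,t_1)$, gives
$$\mathbb P\{\tau_2<\tau_1,\ \tau_2\le t_1\}\le e^{-s/(2\gamma)}+2\Gamma_{s-\delta/2}(t_1)\le e^{-s/(2\gamma)}+2e^{-\delta/(2\gamma)}.$$
This gives (c). Decreasing $c$ and $\varepsilon$ absorbs all constant factors. ∎

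### 6.2 Proofs for Section 4

**Corollary 1.** Let $\beta\ge\frac12$, and freeze the temperature at time $t_1=\lfloor1/(1-\beta)\rfloor$. Then $\gamma_t\in[\gamma',4\gamma']$, where $\gamma'=\eta/(hM_0)$. Also $0\le\rho_t\le(1-\beta)M_0/\eta$ and $|\gamma_{t+1}^{-1}-\gamma_t^{-1}|=h\rho_{t+1}$. So Theorem 1 applies with $\rho=0$ when $\eta$ is small and $\beta$ is close to $1$.

As $\beta\uparrow1$ we have $\Gamma_{s^*+\delta}(t_1)\to\infty$. With probability at least $1-e^{-c/(4\gamma')}$, the search therefore returns the IMP architecture before the freezing has any effect. ∎

**Corollary 2.** Here $\rho_t\equiv\rho$ and $\gamma_t\equiv\gamma$. Apply (a) and (b). ∎

**Corollary 3.** For each $\delta$, Theorem 1 applies with $\rho=0$ once $t_0$ is large, and $\gamma\to0$. We have $1/\gamma_t=2M_{t+1}/(\eta\sigma^2)$. In the first case $\Gamma_{s^*+\delta}(\infty)=\infty$ for small $\delta$, and (b) applies. In the second case $\Gamma_{s^*-\delta}(\infty)\to0$ for small $\delta$, so (c) forces $\tau=\infty$. ∎

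**Proposition 1.** Deleting zero weights costs nothing. Any other deletion moves the minimizer by a vector $v_j$, to its $H$-projection on a facet, and costs $|v_j|^2/2$. Transferring the deleted weight to another operation of its edge is feasible, so $|v_j|\le\Delta$.

The projection lies in the relative interior of a face that contains all later minimizers. So the $v_j$ are mutually $H$-orthogonal. By Bessel's inequality, the components of the vectors $H^{1/2}v_j$ in the top $r$ eigendirections have total squared Euclidean norm at most $r\Delta^2$. Each remaining component has squared norm at most $2n\lambda_{r+1}$, since $\|v_j\|_2^2\le2n$. There are at most $\dim E_{\mathcal O}$ deletions. ∎

**Claim 2.** Write $\ell=-\log\pi_z$, and let $\mathbb E_0$ draw labels from $\pi_0$. At $z=0$ we have $\mathbb E_0\nabla\ell=0$ and $\mathbb E_0\nabla^2\ell=\mathbb E_0\nabla\ell\nabla\ell^\top=H$. Put
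$$L(p)=\tfrac12p^\top Hp+p\cdot\mathbb E_0[f\nabla\ell(0)].$$
Under the true law, the bounded vector $\nabla\ell(\varsigma p)$ has mean $\varsigma\nabla L(p)+O(\varsigma^2)$ and covariance $H+O(\varsigma)$.

The variable $-h\lambda\cdot g_t$ is a sum of $B$ independent copies of $-2\varsigma\lambda\cdot\nabla\ell(\varsigma p_t)$. Its log moment generating function is therefore
$$2B\varsigma^2\big(|\lambda|^2-\lambda\cdot\nabla L(p_t)+O(\varsigma)\big),$$
uniformly for bounded $\lambda$. ∎

**Claim 3.** On an undecided edge put $z=(\alpha_1-\alpha_2)/T_t$, and use the scores $a_1=\chi(z)/X$ and $a_2=0$. Pruning occurs exactly when a deficit exceeds $1$. The edge contributes at most $e^{-|z|}|\chi(z)|/X\le2/X$ to (C1).

Since $\chi'(z)=1/(p_1p_2)$, the update is
$$z^+-z=\frac{2\eta_t}{T_{t+1}}\Big(\frac{\rho_tz}{Xz_\theta}-\frac{g_1-g_2}{\chi'(z)}\Big).$$
Since $|\chi''|\le\chi'$, it follows that
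$$a_1^+-a_1=h\gamma_t\Big(\rho_t\frac{z\chi'(z)}{Xz_\theta}-(g_1-g_2)\Big)\big(1+O(|z^+-z|)\big).$$
For $0\le z\le z_\theta$, both $(z_\theta-z)\chi'(z)$ and $z_\theta|\chi'(z)-\chi(z)|$ are $O(X)$. By symmetry, $z\chi'(z)/(Xz_\theta)=a_1+O(1/z_\theta)$ for all $|z|\le z_\theta$.

Thus $D_t=h(\rho x_t-[g_t]+o(1))$ as $\varepsilon\to0$, with a deterministic bound on the error. Together with (1), this gives regularity. ∎

**Claim 4.** Let $F=\mathbf H_{p\omega}\mathbf H_{\omega\omega}^{-1}$. Whatever the value of $\omega_t$, the vector $g_t-Fg_t'$ is conditionally $\mathcal N(\nabla L(p_t),\sigma^2\nabla^2L)$. The scores
$$\tilde a_t=a_t-(h\gamma/\eta')F(\omega_t-\omega_0)$$
have increments $h\gamma\big(\rho a_t-(g_t-Fg_t')\big)$.

The recursion for $\omega_t$ is a linear contraction driven by a bounded input and independent Gaussian noise. So for fixed $\xi>0$ and small $\gamma$, the event $\|\tilde a_t-a_t\|_\infty>\xi$ has probability at most $e^{-c/\gamma^2}$, uniformly in $t$.

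Until the first such time, the scores $\tilde a_t/(1+2\xi)$ are regular for $L$ at noise level $\gamma/(1+2\xi)$. Their regularity parameter tends to zero with $\xi$, $\theta$ and $\gamma$. From that time on, including its pruning decision, continue them as any regular search.

By the proof of Theorem 1, this auxiliary search performs $\rho$-elimination within $e^{(s^*+\delta)/\gamma}/h$ steps, with the stated probability, when $\xi$ is small. A union bound over these steps shows that it agrees with the actual search, except with probability $e^{-c'/\gamma^2}$. ∎
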